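# Sharp Bounds for Incomplete Lagrange Functions in Convex Multiobjective Programming with Taut Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete Lagrange function attaches multipliers to some constraints and retains the others explicitly. We determine how many must be retained, without a constraint qualification, if every efficient solution is to give a saddle point. We consider $n$ variables, $q$ convex objectives, and convex constraints from a class that we call taut, which includes analytic, second-order cone and semidefinite constraints. The worst-case number is exactly $\max\{n,q(n-1)\}$ when $\min\{n,q\}\le 2$. When $n,q\ge3$ there is no bound, even for affine constraints. If the constraints are taut and the components of the Lagrange function are strictly pseudoconvex for all multipliers, the sharp bound is $n$ for every $q$. Affine copies of any convex function that is not taut admit no bound, already for two linear objectives.

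## 1. Introduction

We study the multiobjective program

$$
\text{(MP)}\qquad \min\ f(x)=\big(f_1(x),\dots,f_q(x)\big)\quad\text{such that}\quad g_j(x)\le0,\ \ j\in J=\{1,\dots,m\},
$$

whose data are locally Lipschitz on $R^n$. For $K\subset J$, put

$$
X_K=\{x\mid g_j(x)\le0,\ j\in K\},\qquad L_K(x,\mu)=f(x)+\Big(\sum_{j\notin K}\mu_jg_j(x)\Big)e,
$$

where $e=(1,\dots,1)$. The incomplete Lagrange function $L_K$ is considered for $x\in X_K$ and $\mu\ge0$. We say that the constraints in $K$ are *retained*.

Ben-Israel, Ben-Tal and Zlobec [3] characterised optimality in convex programming without a constraint qualification. They treat separately all constraints that vanish on the feasible set, and there may be arbitrarily many of these. Wolkowicz [12] studied when a smaller set, containing the "badly behaved" constraints, can be used. Egudo, Weir and Mond [6] applied the approach of [3] to several objectives.

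Tanino and Sawaragi [11] obtained saddle points of the vector function $L_\emptyset$ at properly efficient solutions of convex programs under Slater's condition. Incomplete Lagrange functions were studied by Bector, Chandra and Abha [2].

Zhou and Sun [13, Theorem 5.5] state that every efficient solution gives a saddle point of $L_K$, for an arbitrary $K$ and without a constraint qualification, when the components of $L_K$ are strictly pseudoconvex. This fails for arbitrary $K$ (Example 5.2), while it is trivial for $K=J$. The question left by their paper is therefore how small $K$ can be.

For one convex objective, Helly's theorem shows that $n$ suitable constraints determine the optimal value (see Levin [8]), so $|K|\le n$ suffices. Those constraints depend on the objective. The argument gives no bound for a whole efficient set, along which every constraint may be active somewhere.

The aim of this paper is to answer the question for the taut constraints of Definition 2.3. Let $\kappa(n,q)$ be the least $k$ with the following property: every (MP) with convex objectives and convex taut constraints has a set $K$, $|K|\le k$, for which all efficient solutions give saddle points of $L_K$. We prove

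$$
\kappa(n,q)=\begin{cases}\max\{n,\ q(n-1)\},&\min\{n,q\}\le2,\\ \infty,&n\ge3\text{ and }q\ge3.\end{cases}\tag{1.1}
$$

The same formula holds for matrix multipliers. Under the strict pseudoconvexity hypothesis of [13], with taut constraints, the sharp bound is $n$. The upper bounds rest on a multiplier rule in which at most $n$ retained constraints serve all objectives and all feasible points at once. We also show that the class of convex taut functions cannot be enlarged. Apart from the case $q=1$ of (1.1), we know of no earlier bounds of this kind.

## 2. Preliminary Definitions and Lemmas

Vector inequalities are componentwise. A vector $u$ *dominates* $v$ if $u\le v$ and $u\ne v$. A point $y$ dominates a point $x$ if $f(y)$ dominates $f(x)$. We assume that $S=X_J$ is nonempty. A point $x\in S$ is *efficient* if no point of $S$ dominates it, and *weakly efficient* if no $y\in S$ has $f(y)<f(x)$.

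The normal cone of a convex set $Z$ at $x$ is $N_Z(x)$. For an affine set $A$, the orthogonal complement of its direction space is $A^\perp$. We use standard results from [5, 10].

All functions are assumed locally Lipschitz and regular in the sense of Clarke, so that
$$h'(x,d)=\max\{\xi^Td\mid \xi\in\partial h(x)\}.$$
Such an $h$ is *pseudoconvex* if $h(y)<h(x)$ implies $h'(x,y-x)<0$. It is *strictly pseudoconvex* if this conclusion holds whenever $y\ne x$ and $h(y)\le h(x)$.

A pseudoconvex function is quasiconvex. Otherwise, at a maximum point on some segment, it would have negative derivatives in two opposite directions, contrary to the sublinearity of $h'(x,\cdot)$.

For a pseudoconvex $g$, put $G(x)=R_+\partial g(x)$ if $g(x)=0$, and $G(x)=\{0\}$ if $g(x)<0$. The cone belonging to $g_j$ is written $G_j(x)$. Quasiconvexity gives

$$
\xi^T(y-x)\le0\qquad\text{whenever }\xi\in G(x)\text{ and }g(y)\le0.\tag{2.1}
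$$

**Definition 2.1.** A pair $(\bar x,\bar\mu)$ with $\bar x\in X_K$ and $\bar\mu\ge0$ is a *saddle point* of $L_K$ if

(a) no $L_K(x,\bar\mu)$ with $x\in X_K$ dominates $L_K(\bar x,\bar\mu)$, and

(b) $L_K(\bar x,\bar\mu)$ dominates no $L_K(\bar x,\mu)$ with $\mu\ge0$.

A *weak saddle point* is defined with "$<$" in place of domination. The set $K$ is *exact at* $\bar x$ if some $(\bar x,\bar\mu)$ is a saddle point, and *exact* if it is exact at every efficient solution.

These are the saddle points of [13], with $J_2=K$ and $X=X_K$. In both versions, (b) says precisely that $\bar x\in S$ and $\bar\mu_jg_j(\bar x)=0$ for all $j\notin K$.

If $K$ is exact at $\bar x$ and $K\subset K'$, then $K'$ is exact at $\bar x$. Indeed, deleting the multipliers in $K'\setminus K$ can only increase the Lagrange function on $X_{K'}$, and leaves its value at $\bar x$ unchanged.

**Lemma 2.2.** *Let $Z_1,\dots,Z_m$ be convex subsets of a subspace $B$, each with nonempty interior in $B$, and let $x\in Z=\bigcap Z_j$.*

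(a) *If these interiors have a common point, then $N_Z(x)=\sum_jN_{Z_j}(x)$.*

(b) *Otherwise there are $\nu_j\in N_{Z_j}(x)\cap B$, not all zero, with $\sum_j\nu_j=0$.*

PROOF: Part (a) is [10, Corollary 23.8.1]. For (b), separate the product of the interiors from the diagonal of $B^m$. ∎

**Definition 2.3.** A pseudoconvex function $g$ is *taut* if, for every affine set $A$ in which $Z=\{x\in A\mid g(x)\le0\}$ has nonempty interior,

$$
N_Z(x)=A^\perp+G(x)\qquad\text{for all }x\in Z.\tag{2.2}
$$

The inclusion $\supset$ always holds, by (2.1). Tautness concerns one function at a time and implies no constraint qualification for (MP). For example, $x^2$ is taut on $R$, whereas $\max\{0,x\}^2$ is not.

**Lemma 2.4.** *Equation (2.2) holds whenever the pseudoconvex function $g$ is negative somewhere on $A$. Moreover, the following functions are taut:*

(a) *real-analytic pseudoconvex functions;*

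(b) *the largest eigenvalue of a symmetric matrix $F(x)$ depending affinely on $x$;*

(c) *finite maxima of taut functions.*

PROOF: Let $y\in A$ with $g(y)<0$. Only a point $x\in Z$ with $g(x)=0$ needs attention. Since $g'(x,y-x)<0$, the compact convex set $\partial g(x)$ misses $A^\perp$, so the cone $A^\perp+G(x)$ is closed. Its polar is $\{d\in A-x\mid g'(x,d)\le0\}$. This is the closure of $\{d\in A-x\mid g'(x,d)<0\}$, which consists of feasible directions of $Z$. Taking polars gives (2.2).

In (a) and (b) we may therefore assume $g\ge0$ on $A$.

(a) Here $g$ vanishes on an open subset of $A$, so $Z=A$ and (2.2) holds.

(b) We use the usual reduction of a matrix inequality (compare [9]). Let $x_0$ be interior to $Z$ in $A$, and put $V=\ker F(x_0)$. For $v\in V$, the affine function $v^TF(x)v$ is nonpositive on $Z$ and zero at $x_0$, so it vanishes on $A$. Since $F$ is negative semidefinite on $Z$, we get $F(x)v=0$ on $Z$, and hence on $A$.

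If $V^\perp=\{0\}$, then $Z=A$. Otherwise $g=\max\{0,h\}$ on $A$, where $h$ is the largest eigenvalue of the compression of $F$ to $V^\perp$. We have $h(x_0)<0$, and $h\le g$ on $R^n$. Apply the first assertion to $h$, and note that $\partial h(x)\subset\partial g(x)$ when $x\in A$ and $h(x)=0$.

(c) A finite maximum of pseudoconvex functions is pseudoconvex, and its subdifferential is the convex hull of the active subdifferentials. Apply Lemma 2.2(a). ∎

Part (b) includes the second-order cone functions $\|Px+b\|-c^Tx-\gamma$, which are largest eigenvalues of arrow matrices.

## 3. Optimality Condition with Few Retained Constraints

In this section we select the retained constraints by a dimension count. The proof uses the reduction idea of Abrams and Kerzner [1] and of Borwein and Wolkowicz [4]. The additional point is that each reduction step can be made to remove at least as many dimensions as it uses constraints.

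**Theorem 3.1.** *Let all $g_j$ be taut. Let $K\subset J$ be maximal under inclusion among the sets satisfying*

$$
|K|+\dim X_K\le n.\tag{3.1}
$$

*Then $|K|\le n-\dim S$, and*

$$
N_S(x)=N_{X_K}(x)+\sum_{j\notin K}G_j(x)\qquad\text{for all }x\in S.\tag{3.2}
$$

PROOF: The empty set satisfies (3.1), so such a $K$ exists, and the bound on $|K|$ is clear. Translate so that $0$ is in the relative interior of $S$. Let $A$ be the linear span of $X_K$, and put

$$
\Gamma(x)=A^\perp+\sum_{j\in J}G_j(x),\qquad W=\Gamma(0)\cap\big(-\Gamma(0)\big),\qquad B=W^\perp .
$$

By (2.1), the right side of (3.2) lies between $\Gamma(x)$ and $N_S(x)$. It suffices to prove $N_S(x)\subset\Gamma(x)$.

We have $S\subset B\subset A$. If a sum of vectors of $\Gamma(0)$ lies in $W$, then each summand lies in $W$. Put $Z_j=\{x\in B\mid g_j(x)\le0\}$.

*Step 1: each $Z_j$ has nonempty interior in $B$.* Suppose that $Z_j$ does not. Then $g_j\ge0$ on $B$ and $g_j(0)=0$. By the Hahn–Banach theorem, $C=\partial g_j(0)\cap W$ is nonempty. Choose $\xi$ in the relative interior of $C$.

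Since $-\xi\in\Gamma(0)$, Carathéodory's theorem for cones gives $r\ge0$ and vectors $\xi_l\in G_{j_l}(0)$, $1\le l\le r$, linearly independent modulo $A^\perp$, such that

$$
\xi+\xi_1+\dots+\xi_r\in A^\perp .
$$

All the $\xi_l$ lie in $W$. Define

$$
A'=\{x\in A\mid \xi_l^Tx=0,\ 1\le l\le r\},\qquad Z'=\{x\in A'\mid g_j(x)\le0\},
$$

and $K'=K\cup\{j,j_1,\dots,j_r\}$. Then $B\subset A'$, $\dim A'=\dim A-r$, and $\xi\perp A'$. For $x\in X_{K'}$, the numbers $\xi^Tx,\xi_1^Tx,\dots,\xi_r^Tx$ are nonpositive and have sum zero. Hence $X_{K'}\subset Z'$.

We claim that $Z'$ has empty interior in $A'$. If not, its interior misses $B$, because $Z'\cap B=Z_j$. Separation in $A'$ gives a nonzero $\nu\in A'\cap W$ with $\nu^Tx\le0$ on $Z'$. By tautness,

$$
\nu=\alpha\eta+b,\qquad \alpha>0,\quad \eta\in\partial g_j(0),\quad b\in A'^\perp\subset W.
$$

Thus $\eta\in C$. By the choice of $\xi$, we have $\xi-\varepsilon(\eta-\xi)\in C$ for some $\varepsilon>0$. Applying (2.1) to this vector gives $\nu^Tx\ge0$ on $Z'$. So $\nu$ is orthogonal to $Z'$, hence to $A'$, which is impossible. This proves the claim.

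It follows that $\dim X_{K'}\le\dim A-r-1$, while $|K'|\le|K|+r+1$. So $K'$ satisfies (3.1) and properly contains $K$, a contradiction.

*Step 2: the interiors of the $Z_j$ in $B$ have a common point.* Otherwise take $\nu_j$ from Lemma 2.2(b), with $x=0$. By Step 1 and tautness, $\nu_j\in W+G_j(0)\subset\Gamma(0)$. Their sum is zero, so each $\nu_j$ lies in $W\cap B=\{0\}$, a contradiction.

Since $S=\bigcap Z_j$, Lemma 2.2(a) and tautness now give

$$
N_S(x)=W+\sum_{j\in J}G_j(x)\qquad(x\in S).\tag{3.3}
$$

*Step 3: $G_j(0)\subset G_j(x)$ for all $x\in S$.* We may assume $g_j(0)=0$. Write $0=\theta x+(1-\theta)y$ with $y\in S$ and $0<\theta<1$. For any $d$ and any $t>0$, quasiconvexity gives

$$
g_j(\theta td)\le\max\{g_j(x+td),0\}.
$$

If $g_j(x)<0$, this implies $\partial g_j(0)=\{0\}$. If $g_j(x)=0$, it implies $\theta g_j'(0,d)\le\max\{g_j'(x,d),0\}$ for all $d$, and so
$$\theta\,\partial g_j(0)\subset\operatorname{conv}\big(\partial g_j(x)\cup\{0\}\big).$$
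In either case the inclusion follows.

Therefore $W\subset\Gamma(0)\subset\Gamma(x)$, and (3.3) completes the proof. ∎

**Corollary 3.2.** *In the setting of Theorem 3.1, let $x$ be weakly efficient. There are $\lambda\ge0$ with $\sum_i\lambda_i=1$, and $\mu\ge0$ with $\mu_jg_j(x)=0$, such that*

$$
0\in\sum_i\lambda_i\partial f_i(x)+\sum_{j\notin K}\mu_j\partial g_j(x)+N_{X_K}(x).\tag{3.4}
$$

PROOF: The point $x$ minimises $\max_i(f_i-f_i(x))$ on the convex set $S$. Hence $0\in\sum_i\lambda_i\partial f_i(x)+N_S(x)$ for some such $\lambda$. Apply (3.2). ∎

## 4. Saddle Points of the Incomplete Lagrange Function

In this section we prove the upper bounds. The first is a valid form of [13, Theorem 5.5].

**Theorem 4.1.** *Let all $g_j$ be taut, and let $K$ be as in Theorem 3.1, so that $|K|\le n-\dim S$. If every component of $L_K(\cdot,\mu)$ is strictly pseudoconvex for all $\mu\ge0$, then $K$ is exact. If the components are merely pseudoconvex, every weakly efficient solution gives a weak saddle point.*

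PROOF: Take $\lambda,\mu$ from Corollary 3.2, and let $L_i$ be the components of $L_K(\cdot,\mu)$. Condition (b) of Definition 2.1 holds. By (3.4), $\sum_i\lambda_iL_i'(x,y-x)\ge0$ for all $y\in X_K$. In either case of the theorem, a point $y$ violating condition (a) would have $L_i'(x,y-x)<0$ for every $i$. ∎

For the rest of this section, **the $f_i$ are convex and the $g_j$ are convex and taut**. Let $K_0$ be a set given by Theorem 3.1, let $A$ be the affine hull of $X_{K_0}$, and put $a=\dim A$. Thus $|K_0|\le n-a$.

Call $x\in S$ *proper* if it minimises $\lambda^Tf$ on $S$ for some $\lambda>0$. By Geoffrion's theorem [7], this is proper efficiency. The set $K_0$ is exact at every proper point. Indeed, with $\sum_i\lambda_i=1$, formula (3.2) gives complementary multipliers $\mu$ for which $x$ minimises $\lambda^TL_{K_0}(\cdot,\mu)$ on $X_{K_0}$.

It remains to treat the improper efficient solutions. These can give saddle points, contrary to [13, Theorem 5.3]: take $f(x)=(x^2,x)$ at $x=0$, with an inactive constraint.

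**Lemma 4.2.** *Let $x$ be efficient and not proper. There is $H\subset J$ with $|H|\le a-1$ such that no point of $A\cap X_H$ dominates $x$.*

PROOF: We adapt Radon's proof of Helly's theorem. Normalise so that $x=0$ and $f(0)=0$. Since $0$ is not proper, there are $w\in S$ and $k$ with $f_k(w)<0$.

Let $D$ be the set of points of $A$ that dominate $0$. By convexity, $D$ contains every nonnegative combination of its points whose coefficient sum lies in $(0,1]$. Choose a minimal $H$ with $D\cap X_H=\emptyset$. For each $j\in H$, choose $z_j\in D\cap X_{H\setminus\{j\}}$.

It suffices to show that $w$ and the $z_j$ are linearly independent. A nontrivial relation can be written as

$$
p=\sum_{j\in P}\alpha_jz_j=\sum_{j\in N}\alpha_jz_j+\beta w,
$$

where $P,N\subset H$ are disjoint, $\alpha_j>0$, $\beta\ge0$, and all the coefficients together have sum $1$.

If $P\ne\emptyset$, then $p\in D$. The first expression gives $g_l(p)\le0$ for $l\in H\setminus P$, and the second gives it for $l\in H\setminus N$. Thus $p\in D\cap X_H$, which is impossible.

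If $P=\emptyset$, then $p=0$. When $\beta>0$ we obtain $f_k(0)\le\beta f_k(w)<0$. When $\beta=0$ we obtain $0\in D$. Both are false. ∎

**Definition 4.3.** An efficient solution $x$ is an *$i$-corner* if $f(w)\ge f(x)$ for every $w\in S$ with $f_i(w)\le f_i(x)$.

Any two $i$-corners have comparable objective vectors. Since both are efficient, these vectors are equal.

**Lemma 4.4.** *Suppose that $\min\{a,q\}\le2$. If $x$ is efficient, not proper, and dominated by a point of $A$, then $x$ is an $i$-corner for some $i$.*

PROOF: Again let $x=0$ and $f(0)=0$. Put $U_k=\{w\in S\mid f_k(w)<0\}$ and $U=\bigcup_kU_k$. We first show:

$$
\text{some nonempty }U_k\text{ meets every nonempty }U_l.\tag{4.1}
$$

Otherwise, each nonempty $U_k$ misses some nonempty $U_l$. The convex theorem of the alternative [10, Theorem 21.1] gives $\alpha f_k+\beta f_l\ge0$ on $S$, with $\alpha,\beta\ge0$ not both zero. Since $U_l\ne\emptyset$, we have $\alpha>0$. Add these inequalities to the inequalities $f_k\ge0$ for which $U_k=\emptyset$. This shows that $0$ is proper, a contradiction.

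The case $q=1$ cannot occur. If $q=2$, then $U_1\cap U_2=\emptyset$ by efficiency, so by (4.1) one of these sets, say $U_1$, is empty. A feasible $w$ with $f_1(w)\le0$ then has $f_1(w)=0$, and efficiency gives $f_2(w)\ge0$. Thus $0$ is a $1$-corner.

Now let $a\le2$, and let $z\in A$ dominate $0$. No point $tz$ with $t>0$ is feasible, since $\min\{t,1\}z$ would be feasible and would dominate $0$. For $t\le0$, convexity gives $f(tz)\ge tf(z)\ge0$. Hence $U$ misses the line $Rz$.

As $U$ is nonempty, $a=2$. Each nonempty $U_k$ is convex and so lies on one side of this line. By (4.1) they all lie on the same side. Choose $v\in A$ so that every point of $U$ has the form $sz+tv$ with $t>0$.

Suppose that $0$ is not an $i$-corner for any $i$. Then for each $i$ there is $w_i=s_iz+t_iv\in U$ with $f_i(w_i)\le0$. Choose $k$ to maximise $s_k/t_k$. For every $i$,

$$
w_k=\frac{t_k}{t_i}\,w_i+t_k\Big(\frac{s_k}{t_k}-\frac{s_i}{t_i}\Big)z
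$$

is a nonnegative combination of $w_i$ and $z$. So for small $\varepsilon>0$, the point $\varepsilon w_k$ lies in $\operatorname{conv}\{0,w_i,z\}$ for every $i$. Hence $f(\varepsilon w_k)\le0$. Also $\varepsilon w_k\in U$, which contradicts efficiency. ∎

**Theorem 4.5.** *Let the objectives be convex, let the constraints be convex and taut, and let $\min\{n,q\}\le2$. Then there is an exact set $K$ with $|K|\le\max\{n,q(n-1)\}$.*

PROOF: If $a=0$, the only feasible point is proper, and we take $K=K_0$.

Let $a\ge1$. For each $i$ having an improper $i$-corner, choose one such corner and a set $H_i$ from Lemma 4.2. This set serves all $i$-corners, since they have the same objective vector. Put $K=K_0\cup\bigcup_iH_i$. Then

$$
|K|\le n-a+q(a-1)\le q(n-1).
$$

Since $K\supset K_0$, it is exact at proper points. Since $X_K\subset A$, Lemma 4.4 and the choice of the $H_i$ show that no improper efficient solution is dominated by a point of $X_K$. Each such solution therefore gives a saddle point with $\mu=0$. ∎

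## 5. Lower Bounds for the Number of Retained Constraints

In this section we show that neither the bounds nor the restrictions in Theorem 4.5 can be improved. We begin with an obstruction to nonzero multipliers.

**Lemma 5.1.** *Let the data be differentiable, and let $(x,\mu)$ be a saddle point of $L_K$. Suppose that some $d$ satisfies $\nabla f_i(x)^Td\le0$ for all $i$, and $\nabla g_j(x)^Td<0$ for all active $j$. Then no point of $X_K$ dominates $x$.*

PROOF: Small steps along $d$ are feasible. If $\mu\ne0$, they decrease every component of $L_K(\cdot,\mu)$. Hence $\mu=0$ and $L_K(\cdot,\mu)=f$. ∎

In each of the next four examples, the only exact set is $K=J$. The last three have convex quadratic objectives and affine constraints, and satisfy Slater's condition.

**Example 5.2** ($n$ constraints, any $q$). Let

$$
f_i(x)=\|x\|^2+\sum_{j=1}^nx_j\quad(1\le i\le q),\qquad g_j(x)=x_j^2\quad(1\le j\le n).
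$$

Here $S=\{0\}$. If $j\notin K$ and $e_j$ is the $j$th unit vector, then $-\varepsilon e_j\in X_K$. At this point every component of $L_K$ equals $-\varepsilon+(1+\mu_j)\varepsilon^2$, which is negative for small $\varepsilon>0$. There is not even a weak saddle point. All components of $L_K$ are strictly convex, so Theorem 4.1 is sharp.

**Example 5.3** ($2n-2$ constraints, $q=2$, $n\ge2$). For $(u,v)\in R\times R^{n-1}$, put $\ell_1=u$ and $\ell_2=1-u+\sum_jv_j$. Let

$$
f_i=\ell_i^2,\qquad g_{ij}=-\ell_i-v_j\qquad(i=1,2;\ 1\le j\le n-1).
$$

At $p=(0,0)$ we have $f(p)=(0,1)$, and the active constraints are the $g_{1j}$. A feasible point with $f_1=0$ has $u=0$ and $v\ge0$, and so has $f_2\ge1$. Thus $p$ is efficient.

Lemma 5.1 applies at $p$ with $d=(1,0)$. If $g_{1j}$ is not retained, then $(0,-\varepsilon e_j)$ lies in $X_K$ and dominates $p$ for small $\varepsilon>0$. So every $g_{1j}$ must be retained. The affine involution $(u,v)\mapsto(\ell_2,v)$ interchanges $\ell_1$ and $\ell_2$, and gives the same conclusion for every $g_{2j}$.

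**Example 5.4** ($q$ constraints, $n=2$, $q\ge2$). Put $t_i=3^i$. In the variables $(t,y)$, let

$$
g_i=2t_it-t_i^2-y,\qquad f_i=(y-t_it)^2-g_i\qquad(1\le i\le q).
$$

At $p_i=(t_i,t_i^2)$ we have $g_k(p_i)=-(t_k-t_i)^2$, so $p_i$ is feasible and only $g_i$ is active. On $S$ we have $f_i\ge0$, with equality only at $p_i$. Thus $p_i$ is efficient.

Suppose that $i\notin K$ and that $(p_i,\mu)$ is a saddle point. Then $p_i$ is interior to $X_K$, and the components of the Lagrange function are $L_k=f_k+\mu_ig_i$.

If $\mu_i=1$, compare $p_i$ with the origin, which is feasible. We have $L_i(0)=0=L_i(p_i)$. For $k\ne i$, the inequalities $|t_k-t_i|\ge\frac23t_k$ and $t_i\ge3$ give

$$
L_k(0)=t_k^2-t_i^2<(1+t_i^2)(t_k-t_i)^2=L_k(p_i).
$$

This contradicts the saddle property.

If $\mu_i\ne1$, put $h=-(1,2t_i)$, which is orthogonal to $\nabla g_i$. For $k\ne i$,

$$
\nabla L_k(p_i)^Th=\nabla f_k(p_i)^Th=2(t_k-t_i)\big[1-t_i(t_k-2t_i)\big]<0,\tag{5.1}
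$$

because the bracket is negative for $k>i$ and positive for $k<i$. Also $\nabla L_i(p_i)=(\mu_i-1)\nabla g_i$ is nonzero and orthogonal to $h$. For small $\varepsilon>0$, the direction $h-\varepsilon\nabla L_i(p_i)$ therefore decreases all components, again a contradiction.

**Example 5.5** (any number of constraints, $n=q=3$). In the variables $(s,t,y)$, let

$$
f=(s^2-2t,\ t^2-2s,\ y),\qquad g_j=2-\frac sj-jt-y\quad(1\le j\le m).
$$

At $p_j=(j,1/j,0)$ we have $g_k(p_j)=2-j/k-k/j$, so $p_j$ is feasible and only $g_j$ is active. Moreover,

$$
f_1+jf_2=(s-j)^2+j(t-1/j)^2+\text{constant}.
$$

Any point with $f\le f(p_j)$ therefore has $(s,t)=(j,1/j)$. If it is feasible, it also has $y\ge0$. Thus $p_j$ is efficient.

The direction $d=(1,j,0)$ is orthogonal to all three objective gradients at $p_j$, and $\nabla g_j^Td<0$. If $j\notin K$, then $(j,1/j,-\varepsilon)$ lies in $X_K$ and dominates $p_j$ for small $\varepsilon>0$. By Lemma 5.1, $K$ is not exact.

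**Theorem 5.6.** *Formula (1.1) holds for all $n,q\ge1$.*

PROOF: The constraints in Examples 5.2–5.5 are taut by Lemma 2.4(a). For $\min\{n,q\}\le2$, combine Theorem 4.5 with Examples 5.2–5.4. For $n,q\ge3$, use Example 5.5, adding unused variables and repeating $f_3$ as necessary. ∎

One might hope to do better by giving each objective its own multipliers. Call $K$ *matrix-exact* if, for each efficient $x$, there is a nonnegative $q\times m$ matrix $\Lambda$ with these properties: the columns indexed by $K$ are zero, $\Lambda g(x)=0$, and no value of $f+\Lambda g$ on $X_K$ dominates $f(x)$.

**Theorem 5.7.** *Formula (1.1) remains true when $\kappa(n,q)$ is defined using matrix-exact sets.*

PROOF: Taking $\Lambda=e\mu^T$ gives the upper bounds. Example 5.2 works unchanged. We modify the other examples, and specify for each a set $I$ of objectives and two directions.

- In Example 5.3 use $g_{ij}=v_j^2-\ell_i$. For the constraint $g_{1j}$ at $p$, take $I=\{1\}$, $h=(0,-e_j)$ and $d=(1,0)$. The constraints $g_{2j}$ follow by symmetry.
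- In Example 5.4 use $\tilde g_i=g_i+\frac12(t-t_i)^2$ and $\tilde f_i=\max\{0,-g_i,f_i-1\}^2$. At $p_i$, take $I=\{i\}$, $h=-(1,2t_i)$ and $d=(0,1)$. Near $p_i$ we have $\tilde f_i=\max\{0,-g_i\}^2$. For $k\ne i$ we have $f_k>1$ and $\tilde f_k=(f_k-1)^2$ there, so the sign in (5.1) is preserved.
- In Example 5.5 use $g_j=2-s/j-jt+y^2$. At $p_j$, take $I=\{1,2\}$, $h=(0,0,-1)$ and $d=(1,j,0)$.

The objectives are convex, and the constraints are convex and taut. The indicated points are still efficient and have the same active constraints: in each case the point is the only feasible one at which the objectives in $I$ are all as small.

Suppose that the constraint in question is not retained and that a suitable $\Lambda$ exists. Only columns of active constraints can be nonzero. Along $h$, the objectives in $I$ and the other active constraints are locally constant, the omitted constraint has derivative zero, and the remaining objectives have negative derivatives. If all rows of $\Lambda$ indexed by $I$ vanish, a small step along $h$ stays in $X_K$ and gives a dominating value of $f+\Lambda g$.

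Otherwise consider $d$. Along it, the objectives in $I$ have derivative zero and all active constraints have negative derivatives. So each component of $f+\Lambda g$ indexed by $I$ and having a nonzero row decreases. In the third example, if one row $i\in I$ is zero, replace $d$ by $d-\varepsilon\nabla f_i(p_j)$ with small $\varepsilon>0$, so that both components decrease. For large $c$, the direction $d+ch$ is then feasible and decreases every component. This is a contradiction. ∎

Finally we show that tautness is necessary.

**Theorem 5.8.** *Let $g:R^r\to R$ be convex and not taut. For every $m$ there is a program (MP) with at most $r+1$ variables, two linear objectives, and $m$ constraints of the form $g\circ T_j$ with $T_j$ affine, having the following property. For each $K\ne J$, some proper efficient solution gives no weak saddle point of $L_K$.*

PROOF: Restrict $g$ to an affine set on which (2.2) fails, and translate. Since restriction projects the subdifferential, we may assume that $Z=\{g\le0\}$ has nonempty interior, $0\in Z$, and there is $\nu\in N_Z(0)\setminus G(0)$. By Lemma 2.4, $g\ge0$ everywhere, so $g$ vanishes on $Z$. Choose $u\in\operatorname{int}Z$. Then $\nu^Tu<0$.

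Use the variables $(t,y,w)\in R^2\times\nu^\perp$. Put $\tau_j=j/(m+1)$ and

$$
f=(y,\ y-2t),\qquad \ell_j=y-2\tau_jt+\tau_j^2,\qquad T_j=\ell_ju+w,\qquad g_j=g\circ T_j .
$$

Let $p_j=(\tau_j,\tau_j^2,0)$. Then $T_k(p_j)=(\tau_j-\tau_k)^2u$ lies in $Z$, and lies in its interior for $k\ne j$. So $p_j$ is feasible, and every $g_k$ with $k\ne j$ vanishes near $p_j$.

On $S$ we have $\nu^TT_j\le0$, that is, $\ell_j\ge0$. Hence $p_j$ minimises $(1-\tau_j)f_1+\tau_jf_2=\ell_j-\tau_j^2$ on $S$, and is proper.

Suppose that $j\notin K$ and that $(p_j,\mu)$ is a weak saddle point. Then $p_j$ is interior to $X_K$ and is a local minimiser of

$$
\max_{i=1,2}\big(f_i-f_i(p_j)\big)+\mu_jg_j .
$$

So there are $\tau\in[0,1]$ and $\eta\in G(0)$ such that the affine function $y-2\tau t+\eta^TT_j$ has zero gradient. Its $w$-component gives $\eta=c\nu$ for some real $c$. Its $y$-component gives $1+c\,\nu^Tu=0$, so $c>0$. Thus $\nu\in G(0)$, a contradiction. ∎

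## 6. Conclusion

For convex objectives and convex taut constraints, we have found the exact worst-case number of constraints that an incomplete Lagrange function must retain. It is $\max\{n,q(n-1)\}$ when $\min\{n,q\}\le2$, and it is unbounded otherwise, with either scalar or matrix multipliers. For taut constraints and strictly pseudoconvex Lagrange components, the saddle point assertion of [13] holds after at most $n-\dim S$ suitable constraints are retained, and $n$ may be needed.

Theorems 4.5 and 5.8 also identify the largest admissible class of convex constraints. A family of convex functions closed under affine substitutions admits a bound depending only on $n$, for programs with two convex objectives, if and only if all its members are taut.
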